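\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\m}{\mathbf{m}}

\title{Sample-Moment UCB Policies for\\ Heavy-Tailed Multi-Armed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logarithmic regret in heavy-tailed multi-armed bandit (MAB) problems is usually obtained from robust mean estimators, because the sample mean concentrates poorly. We ask which statistics a UCB policy really needs, and find that ordinary sample moments are enough. Suppose that some policy, with prior knowledge about the best arm only, has a logarithmic regret bound that depends continuously and monotonically on finitely many moments of each inferior arm. We prove that a UCB policy which sees only the corresponding sample moments attains the same bound with the same leading constant. In the model of Liu, Zheng and Zhou, where the ratio of the central moments of orders $p>q>1$ is bounded, this gives the optimal gap exponent for all $p$ and $q$. For $p>2$, two running sums per arm give the Gaussian coefficient $2\sigma^2/\Delta^2$ at small gaps, with an explicit finite-time bound. For $q=2$ and $p\ge4$, which includes bounded kurtosis, we determine the best coefficient exactly at every value of $\sigma/\Delta$. Finally, we show that a monotone index of the sample mean alone cannot cope with any heavy lower tail.
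\end{abstract}

\section{Introduction}

In the MAB model a player faces $K$ arms and pulls one of them in each round. Arm~$i$ returns independent rewards $X_{i,1},X_{i,2},\dots$ from an unknown distribution $F_i$ with mean $\theta_i$. For the analysis we label the arms so that $\theta_1$ is the largest mean, and put $\Delta_i=\theta_1-\theta_i$. If $s_i(T)$ counts the pulls of arm~$i$ in the first $T$ rounds, the regret is
\[
\mathcal R(T)=\sum_{i:\Delta_i>0}\Delta_i\,\E[s_i(T)].
\]
Lai and Robbins \cite{LR} and Burnetas and Katehakis \cite{BK} showed that a policy which is good on all instances must pull each inferior arm at least logarithmically often. The upper confidence bound (UCB) policies of Auer et al.\ \cite{ACF} reach this order for bounded rewards by adding a bonus to the sample mean. Much of their appeal is that they keep almost nothing from the past. This paper studies how much more must be kept when the rewards are heavy-tailed.

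\subsection{Heavy-Tailed MAB Models and Sample Moments}

Write $\theta(F)$ for the mean of a distribution $F$, and
\[
\sigma_\rho(F)=\big(\E_F|X-\theta(F)|^\rho\big)^{1/\rho}
\]
for its deviation of order $\rho\ge1$. Liu, Zheng and Zhou \cite{LZZ} treat light and heavy tails side by side. For light tails, their UCB1-LT policy uses the sample mean alone. For heavy tails, they assume that the arms belong to
\begin{equation}\label{eq:H}
\mathcal H(p,q,C)=\{G:\ \sigma_p(G)^p\le C\,\sigma_q(G)^p<\infty\},\qquad p>q>1,\quad C\ge1 .
\end{equation}
This class restricts neither location nor scale, and for $(p,q)=(4,2)$ it is the bounded-kurtosis class of Lattimore \cite{Lat}. Their index for \eqref{eq:H} is defined implicitly through two median-of-means estimators. They attribute its complexity to the extra information that must be drawn from a heavy-tailed sample.

We ask what that extra information is. One would expect sample moments to be of no use, since their large deviations have only polynomially small probability, and the sample variance is even more fragile than the sample mean. Nevertheless, the sample mean and one sample deviation suffice for every class \eqref{eq:H}. More generally, whichever moments appear in a regret bound, their sample versions attain that bound (Theorem~\ref{thm:main}).

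There are two reasons. An outlier that lowers the sample mean of the best arm also raises its sample deviation, so the index can stay optimistic although neither statistic is accurate. An outlier that raises the index of an inferior arm causes further pulls, which dilute it. The expected number of these pulls is controlled by Wald's identity, with no need for a tail bound.

\subsection{Related Work}

Bubeck et al.\ \cite{BCL} introduced robust UCB policies under a known moment bound, using truncation, median-of-means and Catoni's estimator. Lattimore \cite{Lat} removed the knowledge of the scale. He asked for the optimal constants, and suggested self-normalized inequalities as a way to improve his own. Do and Nguyen \cite{DN} recently characterized, up to constant factors, the best-arm distributions that permit a bound of order $(1+\sigma_2(F_i)^2/\Delta_i^2)\log T$ against arbitrary inferior arms, and likewise for lower moments. They call these distributions visible, and their policy uses a trimmed mean and a pilot median. We use the same formulation, in which only the best arm is restricted. Our characterization loses no constant factor and needs no trimming. Their policy also handles inferior arms that are merely integrable, which we do not consider.

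Indices built on the sample variance are known for Gaussian rewards \cite{ACF,CHK} and for bounded rewards \cite{AMS}. The closest precedent for Theorem~\ref{thm:main} is due to Honda and Takemura \cite{HT}, who give a policy based on finitely many sample moments for rewards in $[0,1]$. In all these settings the sample moments concentrate exponentially. Gupta et al.\ \cite{GSA} analyze forced exploration with the sample mean or an empirical-likelihood index. Their bounds on expected regret are superlogarithmic and assume light tails.

Policies that use the whole sample can reach the Burnetas--Katehakis constant. Agrawal et al.\ \cite{AJK} prove this under a known moment bound, and Ramdas \cite{Ram} characterizes the classes where it is possible. That constant depends on the entire distribution of the inferior arm, so on a particular instance it can be smaller than the best bound in terms of moments.

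Our proofs draw on several earlier ideas. Shao \cite{Shao} discovered that self-normalized sums have exponentially small large deviations under no moment condition. We also use the conditioning argument of Csisz\'ar \cite{Csi}, the stopping-time method of Chow and Robbins \cite{CR}, and an inequality of Nishiyama and Sason \cite{NS}. The following table compares bounds stated in terms of moments, with $v_i=\sigma_2(F_i)^2/\Delta_i^2$.

\begin{center}
\resizebox{\textwidth}{!}{
\begin{tabular}{|l|l|l|l|}
\hline
Paper & Statistics & Coefficient of $\log T$ in $\E[s_i(T)]$ & Assumption\\
\hline
\cite{BCL} & robust means & order $(V/\Delta_i^p)^{1/(p-1)}$ & $p$-th moments at most $V$, $p\le2$\\
\hline
\cite{Lat} & median-of-means & order $C+v_i$ & all arms in $\mathcal H(4,2,C)$\\
\hline
\cite{LZZ} & median-of-means & order $\Delta_i^{-pq/((q-1)(p-q))}$ (see Sec.~\ref{sec:further}) & all arms in $\mathcal H(p,q,C)$\\
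\hline
\cite{DN} & trimmed moments & $40+50/q_0+(4000(1+a))^2v_i$ & best arm $(a,q_0)$-visible\\
\hline
Theorem~\ref{thm:pq} & sample moments & order $C^{q/(p-q)}+(C\sigma_p(F_i)^p/\Delta_i^p)^{1/(p-1)}$ & best arm in $\mathcal H(p,q,C)$, $p\le2$\\
Theorem~\ref{thm:pq} & two running sums & $(2+o(1))v_i$ as $v_i\to\infty$ & best arm in $\mathcal H(p,q,C)$, $p>2$\\
Theorem~\ref{thm:exact} & two running sums & the least possible function of $v_i$ & best arm in $\mathcal H(p,2,C)$, $p\ge4$\\
\hline
\end{tabular}}
\end{center}

\section{Heavy-Tailed Reward Distributions}

\subsection{The Sample-Moment UCB Policy}

Fix orders $1\le r_1<\dots<r_k=r$ with $r>1$, and let $\mathcal L_r$ be the set of distributions with a finite $r$-th moment. For $F\in\mathcal L_r$ put
\[
\m(F)=\big(\theta(F),\sigma_{r_1}(F),\dots,\sigma_{r_k}(F)\big).
\]
Vectors are compared coordinatewise, and $\mathbf 1=(1,\dots,1)$. We write $\KL(F,G)=\int\log(dF/dG)\,dF$, $\kl(a,b)=\KL(\Ber(a),\Ber(b))$, and $\delta_x$ for the point mass at $x$. We first say what a regret bound in terms of moments is.

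\begin{definition}
A \emph{profile} is a continuous function $\Phi(\m,x)\in(0,\infty)$, defined for $\m=(m_0,\dots,m_k)\in\R\times[0,\infty)^k$ and $x>m_0$, that is nondecreasing in $\m$ and nonincreasing in $x$. For $x\le m_0$ we set $\Phi(\m,x)=+\infty$.
\end{definition}

The associated bound allows about $\Phi(\m(F_i),\theta_1)\log T$ pulls of arm~$i$. Monotonicity means that a noisier arm, or one with a smaller gap, is allowed at least as many pulls. The policy is obtained by inverting this bound.

\begin{definition}\label{def:index}
Let $\hat F_{i,s}$ be the empirical distribution of the first $s$ rewards of arm $i$, and put
\[
\tilde\m_{i,s}=\m(\hat F_{i,s})+8s^{1/r-1}\sigma_r(\hat F_{i,s})\,\mathbf 1,
\qquad
\ell(t,s)=\log t+2\log\log(et)+(k+5)\log s .
\]
Given a profile $\Phi$, define $U_i(t,s)=+\infty$ for $s\le3$, and otherwise
\[
U_i(t,s)=\sup\big\{x\in\R:\ \ell(t,s)\,\Phi(\tilde\m_{i,s},x)\ge s-2\big\}.
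\]
\end{definition}

\begin{algorithm}[H]
\caption{The Sample-Moment UCB Policy $\pi_\Phi$}
Input: a profile $\Phi$ and the number of arms $K$\\
Initialize: $s_i\leftarrow0$ for $1\le i\le K$\\
\For{$t=1,2,\dots$}{
Pull an arm $j$ that maximizes $U_j(t,s_j)$, breaking ties in a fixed order\\
Set $s_j\leftarrow s_j+1$ and update the sample moments of arm $j$
}
\end{algorithm}

\medskip
When $k=1$ and $r=2$, the policy stores only the count, the sum and the sum of squares of the rewards of each arm. The following lemma takes the place of a concentration inequality. It makes no assumption on the distribution.

\begin{lemma}\label{lem:types}
Let $\tilde\m_s$ be computed as in Definition~\ref{def:index} from $s\ge4$ independent samples of an arbitrary distribution $G$ on $\R$, and let $\ell>0$. With probability at least $1-s^{k+3}e^{-\ell}$, there is a compactly supported distribution $F$ such that
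\[
(s-2)\,\KL(F,G)\le\ell\qquad\text{and}\qquad \m(F)\le\tilde\m_s .
\]
\end{lemma}

Now let $\mathcal G$ be a class that is known to contain the distribution of the best arm. We assume that the means of its members form an open interval, each point of which is the mean of a member of $\mathcal G\cap\mathcal L_r$. This holds for every class of integrable distributions that contains the point masses, and in particular for \eqref{eq:H}. Our main result is the following.

\begin{theorem}\label{thm:main}
For every profile $\Phi$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] Some policy, possibly randomized and informed of $T$, has the following property. On every two-armed instance formed, in either order, by $G\in\mathcal G$ and $F\in\mathcal L_r$ with $\theta(F)<\theta(G)$, the expected number of pulls of $F$ is at most $(\Phi(\m(F),\theta(G))+o(1))\log T$.
\item[(b)] For all such $F$ and $G$, we have $\KL(F,G)\ge1/\Phi(\m(F),\theta(G))$.
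\item[(c)] For every $K$, every instance with $F_1\in\mathcal G$, and every inferior arm $i$ with $F_i\in\mathcal L_r$, the policy $\pi_\Phi$ satisfies
\[
\limsup_{T\to\infty}\frac{\E[s_i(T)]}{\log T}\le\Phi(\m(F_i),\theta_1).
\]
\end{enumerate}
\end{theorem}

We call such a profile \emph{attainable} on $\mathcal G$. The step from (a) to (b) is the classical change of measure, and the new part is the step from (b) to (c). It shows that no estimator, however robust, can attain a profile that the sample moments do not. For example, the coefficient of \cite{DN} in the table is attained with two running sums, and so is every smaller attainable profile in the mean and variance. Note that (a) concerns all inferior arms in $\mathcal L_r$, not only those in $\mathcal G$. Theorem~\ref{thm:lower} will show that this costs little for the classes \eqref{eq:H}.

For the mean and variance we also have a bound at every horizon.

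\begin{theorem}\label{thm:finite}
Let $k=1$ and $r=2$. Let $\Phi((\theta,\sigma),x)=g(\sigma^2/(x-\theta)^2)$ be attainable on $\mathcal G$, where $g$ is concave and $g(v)\ge1+v$. Suppose that $F_1\in\mathcal G$ and that $F_i\in\mathcal L_2$ is inferior. Put $g_i=g(\sigma_2(F_i)^2/\Delta_i^2)$ and $\ell_T=\log T+2\log\log(eT)$. Then, for all $T\ge3$, the policy $\pi_\Phi$ satisfies
\[
\E[s_i(T)]\le g_i\Big(\sqrt{\ell_T+6\log(g_i\ell_T)}+29\Big)^2+4 .
\]
\end{theorem}

\subsection{Further Analysis and Comparison under a Moment Ratio}\label{sec:further}

By Theorem~\ref{thm:main}, designing a policy reduces to proving an inequality between two distributions. We now do this for $\mathcal H(p,q,C)$, with the single order $r=\min\{p,2\}$. We write profiles in terms of the gap $\Delta=x-\theta$ and the deviation $\sigma$ of order $r$, and put $v=\sigma^2/\Delta^2$.

\medskip
\emph{Case 1: arbitrary $p>q>1$.}

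\begin{theorem}\label{thm:pq}
The following profiles are attainable on $\mathcal H(p,q,C)$.
\begin{enumerate}
\item[(i)] For $p>2$, with $\bar q=\max\{q,2\}$,
\[
\Phi=\inf_{0<\eta\le1/2}\Big\{\frac{2v}{1-\eta}+2\,C^{\bar q/(p-\bar q)}\,\eta^{-\max\{2,\;p/(p-2)\}}\Big\}.
\]
\item[(ii)] For $p\le2$,
\[
\Phi=2^{1+p/(p-q)}\,C^{q/(p-q)}+2\,C^{1/(p-1)}\Big(3+\frac{3\sigma}{\Delta}\Big)^{p/(p-1)} .
\]
\end{enumerate}
\end{theorem}

The profile in (i) is $(2+o(1))v$ as $v\to\infty$. This is the Lai--Robbins coefficient for Gaussian arms of known variance. For $p\ge2$ the profiles are concave in $v$ and at least $1+v$, so Theorem~\ref{thm:finite} applies.

The exponent of $1/\Delta$ in Theorem~\ref{thm:pq} is $\max\{2,p/(p-1)\}$, whereas the exponent stated in \cite{LZZ} is $M(p,q)=pq/((q-1)(p-q))$. The median-of-means lemma used there rests on an inequality of \cite{BCL} for orders in $(1,2]$, and it is applied at the orders $q$ and $p/q$. That argument therefore covers $q\le2$ and $p\le2q$, where $M(p,q)\ge2q/(q-1)$ is at least twice our exponent. Some restriction of this kind is necessary, since $M(15,4)=20/11<2$ would contradict Theorem~\ref{thm:lower}(i) below.

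\medskip
\emph{Case 2: $q=2$ and $p\ge4$.} Here we can find the best profile exactly. Let $\varepsilon\in(0,1/2]$ be the parameter of the Bernoulli distribution whose moment ratio is $C$, that is,
\begin{equation}\label{eq:eps}
\frac{\varepsilon^{p-1}+(1-\varepsilon)^{p-1}}{(\varepsilon(1-\varepsilon))^{p/2-1}}=C .
\end{equation}
The left side decreases strictly from $+\infty$ to $1$, so $\varepsilon$ is unique. Let $\gamma=(1-2\varepsilon)/\sqrt{\varepsilon(1-\varepsilon)}$ be the skewness of $\Ber(\varepsilon)$. For $p=4$ we have $\varepsilon(1-\varepsilon)=1/(C+3)$ and $\gamma=\sqrt{C-1}$. For $v\ge0$ define
\begin{equation}\label{eq:g}
g_\varepsilon(v)=\frac1{\kl(a,\varepsilon)},\qquad\text{where $a\in[0,\varepsilon)$ solves }\ a(1-a)=v(\varepsilon-a)^2 .
\end{equation}

\begin{theorem}\label{thm:exact}
For $p\ge4$, the profile $g_\varepsilon(v)$ is attainable on $\mathcal H(p,2,C)$, and every attainable profile in the mean and standard deviation is at least $g_\varepsilon(v)$ everywhere. Moreover, $g_\varepsilon$ is concave and
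\begin{equation}\label{eq:gbounds}
1+2v\le g_\varepsilon(v)\le 2v+\tfrac43\gamma\sqrt{v+1}+\tfrac43\gamma^2+\tfrac53 .
\end{equation}
\end{theorem}

The resulting index has the form of a Student confidence bound. Writing $\tilde\m_{i,s}=(\tilde\theta,\tilde\sigma)$, it is
\[
U_i(t,s)=\tilde\theta+\tilde\sigma\,\frac{\varepsilon-a}{\sqrt{a(1-a)}},\qquad\text{where $a\in(0,\varepsilon)$ solves }\ \kl(a,\varepsilon)=\frac{\ell(t,s)}{s-2},
\]
and it is $+\infty$ if there is no solution. The multiplier of $\tilde\sigma$ does not depend on the rewards. Under a kurtosis bound and at small gaps, the refined analysis in Case~2 of \cite{LZZ} gives a coefficient of at least $16(\sqrt{24}+\sqrt{12})^2v>1100\,v$. Ours is asymptotic to $2v$.

Finally, these bounds remain sharp in the original model of \cite{LZZ}, where all arms lie in the class.

\begin{theorem}\label{thm:lower}
Consider any policy with regret $O(\log T)$ on every two-armed instance whose arms both lie in $\mathcal H(p,q,C)$. Let $c(F,\Delta)=\liminf_{T}\E[s_2(T)]/\log T$ on the instance $(\delta_{\theta(F)+\Delta},F)$. Each $F$ below belongs to the class.
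\begin{enumerate}
\item[(i)] If $p>2$, $C>1$ and $F=\Ber(1/2)$, then $c(F,\Delta)\ge(2-o(1))v$ as $\Delta\to0$.
\item[(ii)] If $p\le2$, $C\ge64$ and $F$ is uniform on $\{-1,1\}$, then for all $\Delta>0$, $c(F,\Delta)$ is at least the profile of Theorem~\ref{thm:pq}(ii) divided by a constant that depends only on $p$ and $q$.
\item[(iii)] If $q=2$, $p\ge4$, $C>1$ and $F=\Ber(\varepsilon)$, then for all $\Delta>0$, $c(F,\Delta)$ is at least $g_\varepsilon(v)$ minus a constant that depends only on $\varepsilon$.
\end{enumerate}
\end{theorem}

\section{Light-Tailed Reward Distributions}

It remains to ask whether the sample deviation can be dropped as well. A \emph{sample-mean index policy} pulls an arm that maximizes $I(\overline X_{i,s_i},s_i,t)$, where $\overline X_{i,s}$ is the sample mean and $I$ is any function that is nondecreasing in its first argument. Unplayed arms have index $+\infty$, and ties are broken in a fixed order. UCB1-LT is such a policy, and it has logarithmic regret for light-tailed rewards \cite{LZZ}.

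Bubeck et al.\ \cite{BCL} observed that confidence intervals around the sample mean are too wide to give logarithmic regret under a moment bound. The next theorem strengthens this observation. It covers every monotone index and every distribution with a heavy lower tail, even when the index is designed for that distribution.

\begin{theorem}\label{thm:mean}
Suppose that a sample-mean index policy has regret $O(\log T)$ on the instance $(\delta_{x-1},\delta_x)$. Let $G$ have a finite mean larger than $x$, and suppose that $\E_G[e^{-\lambda X}]=\infty$ for all $\lambda>0$. Then, on the instance $(G,\delta_x)$,
\[
\limsup_{T\to\infty}\frac{\log\mathcal R(T)}{\log T}=1 .
\]
\end{theorem}

Thus, for the lower tail of the best arm, the light-tail hypothesis of UCB1-LT cannot be weakened for any policy of this form.

\section{Conclusion}

A monotone index of the sample mean needs the best arm to have a light lower tail. Adding one ordinary sample deviation gives logarithmic regret under every moment-ratio bound, and sample moments attain every profile that any policy attains. Our guarantees concern expected regret, and for $p<2$ they are asymptotic in $T$. We have not determined the exact best profile for $q\ne2$ or for $p<4$. By Theorem~\ref{thm:main}, this is now an extremal problem for the relative entropy of two distributions.

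\appendix

\section{Proof of Lemma~\ref{lem:types}}

The two extreme observations fix a location and a scale, and we discretize the statistics of the others on that scale. Put $n=s-2$.

Given $y\le z$, let $d=(z-y)/s$. Partition each of $[y,z]$ and $[0,z-y]$ into $s$ intervals of length $d$ (a single point if $y=z$). We label a vector $(x_1,\dots,x_n)\in[y,z]^n$ as follows. First record the interval that contains its average, and let $c$ be the midpoint of that interval. Then, for each $\rho\in\{r_1,\dots,r_k\}$, record the interval that contains $(\frac1n\sum_j|x_j-c|^\rho)^{1/\rho}$. The labels partition $[y,z]^n$ into at most $s^{k+1}$ cells, each invariant under permutations of the coordinates. Call a cell \emph{rare} if its $G^{\otimes n}$-measure is less than $e^{-\ell}$.

Fix two distinct positions in the sample and condition on their values $y\le z$. The other $n$ observations still have law $G^{\otimes n}$, so they fall in a rare cell of $[y,z]^n$ with probability at most $s^{k+1}e^{-\ell}$. With probability at least $1-s^{k+3}e^{-\ell}$, this happens for no ordered pair of positions.

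On that event, take for $y$ and $z$ the sample minimum and maximum, at two distinct positions. The other observations lie in a cell $A$ that is not rare. Let $Q=G^{\otimes n}(\cdot\mid A)$. Its one-dimensional marginals are all equal to a distribution $F$ on $[y,z]$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies, so, as in \cite{Csi},
\[
n\,\KL(F,G)\le\KL(Q,G^{\otimes n})=-\log G^{\otimes n}(A)\le\ell .
\]
Write $\sum'$ for a sum over the $n$ remaining observations. Since $\E_F[\phi]=\E_Q[\frac1n\sum_j\phi(x_j)]$ for every bounded measurable $\phi$, the definition of the cell gives
\begin{equation}\label{eq:cell}
|\theta(F)-c|\le\frac d2,\qquad
\big(\E_F|X-c|^\rho\big)^{1/\rho}\le\Big(\frac1n{\sum}'|X_j-c|^\rho\Big)^{1/\rho}+d .
\end{equation}

It remains to compare with the mean $\overline X$ and the deviations $\hat\sigma_\rho$ of the full sample. Put $\omega=s^{1/r-1}\hat\sigma_r$. Every observation satisfies $|X_j-\overline X|\le s\omega$, so $d\le2\omega$. The two deleted observations lie on opposite sides of $\overline X$, so deleting them moves the average by at most $s\omega/n\le2\omega$. Hence $|c-\overline X|\le3\omega$ and $\theta(F)\le\overline X+4\omega$.

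One of the deleted observations maximizes $|X_j-\overline X|$. Therefore $\sum'|X_j-\overline X|^\rho\le(s-1)\hat\sigma_\rho^\rho$, and
\[
\Big(\frac1n{\sum}'|X_j-\overline X|^\rho\Big)^{1/\rho}\le\Big(1+\frac1n\Big)\hat\sigma_\rho\le\hat\sigma_\rho+2\omega .
\]
By \eqref{eq:cell} and Minkowski's inequality, $\sigma_\rho(F)\le(\hat\sigma_\rho+2\omega)+3\omega+d+d/2\le\hat\sigma_\rho+8\omega$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Clearly (c) implies (a), since the labeling of the best arm plays no role below.

\medskip
\emph{(a) implies (b).} Let $\theta(F)<\theta(G')<\theta(G)$, and suppose that a policy has regret $O(\log T)$ on the instances $(G',F)$ and $(G',G)$. Denote the two expectations by $\E$ and $\E'$. The chain rule and the data-processing inequality give \cite{GMS}
\[
\E[s_2(T)]\,\KL(F,G)\ge\kl\Big(\frac{\E[s_1(T)]}T,\frac{\E'[s_1(T)]}T\Big)\ge\frac{\E[s_1(T)]}T\log\frac T{\E'[s_1(T)]}-\log2 .
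\]
Here $\E[s_1(T)]/T\to1$ and $\E'[s_1(T)]=O(\log T)$, so
\begin{equation}\label{eq:BK}
\liminf_{T\to\infty}\frac{\E[s_2(T)]}{\log T}\ge\frac1{\KL(F,G)} .
\end{equation}
Given $F$ and $G$ as in (b), choose $G'\in\mathcal G\cap\mathcal L_r$ with mean $x$ slightly below $\theta(G)$. Statement (a) applies to both instances, so $\Phi(\m(F),x)\ge1/\KL(F,G)$. Now let $x\uparrow\theta(G)$.

\medskip
\emph{(b) implies (c).} The function $\Phi(\m,\cdot)$ is nonincreasing and left-continuous. Hence, for every arm $j$ and $s\ge4$,
\begin{equation}\label{eq:iff}
U_j(t,s)\ge\theta_1\iff \ell(t,s)\,\Phi(\tilde\m_{j,s},\theta_1)\ge s-2 .
\end{equation}

\emph{Step 1: the best arm.} Apply Lemma~\ref{lem:types} to $F_1$ with $\ell=\ell(t,s)$. If the distribution $F$ of the lemma exists, then
\[
\Phi(\tilde\m_{1,s},\theta_1)\ge\Phi(\m(F),\theta_1)\ge(s-2)/\ell .
\]
The last step follows from (b) when $\theta(F)<\theta_1$, and otherwise the middle term is infinite. Thus $U_1(t,s)\ge\theta_1$. Let $B$ count the rounds in which the index of arm~1 is below $\theta_1$. Then
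\[
\E[B]\le\sum_{t\ge1}\sum_{s\ge4}s^{k+3}e^{-\ell(t,s)}=\sum_{t\ge1}\frac1{t\log^2(et)}\sum_{s\ge4}\frac1{s^2}\le\frac23 .
\]

\emph{Step 2: a stopping time.} Let $\tau=s_i(T)\le T$. The event $\{\tau\le s\}$ is determined by $X_{i,1},\dots,X_{i,s}$ and the reward sequences of the other arms. So $\tau$ is a bounded stopping time for a filtration in which each new reward of arm~$i$ is independent of the past.

Let $L$ be the largest $s\le\max\{3,\tau-1\}$ with $U_i(T,s)\ge\theta_1$. Then $L\ge3$, and $L<\tau$ whenever $L\ge4$. The index is nondecreasing in $t$, so every pull of arm~$i$ made at a count larger than $L$ occurs in a round counted by $B$. Hence $\tau\le L+1+B$, and
\begin{equation}\label{eq:tauL}
\E[\tau]\le\E[L]+2 .
\end{equation}

\emph{Step 3: the inferior arm.} Fix $0<\eta<\min\{1,\Delta_i\}$ and put $\Phi_\eta=\Phi(\m(F_i)+\eta\mathbf 1,\theta_1)$. Let $n_T$ be the largest $s$ with $s-2\le\ell(T,s)\Phi_\eta$. Then $n_T=(\Phi_\eta+o(1))\log T$.

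Write $Z_j=X_{i,j}-\theta_i$, $\phi_0(z)=z$ and $\phi_l(z)=|z|^{r_l}$ for $1\le l\le k$. We have $s^{1/r-1}\to0$ and
\[
\sigma_\rho(\hat F_{i,s})\le\Big(\frac1s\sum_{j\le s}|Z_j|^\rho\Big)^{1/\rho}+\Big|\frac1s\sum_{j\le s}Z_j\Big| .
\]
So there are $\xi\in(0,\eta)$ and $n_0\ge4$ such that $\tilde\m_{i,s}\le\m(F_i)+\eta\mathbf 1$ whenever $s\ge n_0$ and each average $\frac1s\sum_{j\le s}\phi_l(Z_j)$ is within $3\xi$ of its expectation.

Choose $b\ge1$ so large that $W_j=|Z_j|^r\,\mathbb I(|Z_j|>b)$ has mean at most $\xi^2$. Let $\Lambda$ be the last $s$ at which one of the truncated averages $\frac1s\sum_{j\le s}\phi_l(Z_j)\mathbb I(|Z_j|\le b)$ differs from its expectation by more than $\xi$, with $\Lambda=0$ if there is none. By Hoeffding's inequality, $\E[\Lambda]<\infty$.

Truncation changes each $\phi_l(Z_j)$ by at most $W_j$. Therefore, if $s>\max\{n_0,n_T,\Lambda\}$ and $\sum_{j\le s}W_j\le\xi s$, then $\tilde\m_{i,s}\le\m(F_i)+\eta\mathbf 1$, and \eqref{eq:iff} gives $U_i(T,s)<\theta_1$. This cannot happen at $s=L$, so
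\[
L\le n_0+n_T+\Lambda+\frac1\xi\sum_{j\le\tau}W_j .
\]
By Wald's identity the last term has mean at most $\xi\,\E[\tau]$. With \eqref{eq:tauL} we obtain $(1-\eta)\E[\tau]\le n_T+O(1)$. Divide by $\log T$, let $T\to\infty$, and then let $\eta\to0$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:finite}}

We keep $\tau$, $L$ and $Z_j$ from Appendix~\ref{app:main}, and write $\sigma=\sigma_2(F_i)$. Put
\[
S=\max_{s\le\tau}\Big|\sum_{j\le s}Z_j\Big|,\qquad V=\sum_{j\le\tau}Z_j^2 .
\]
Wald's identities and Doob's inequality give $\E[V]=\sigma^2\E[\tau]$ and $\E[S^2]\le4\sigma^2\E[\tau]$. Let $\alpha+\beta v$ be an affine majorant of $g$ on $[0,\infty)$. Since $g(v)\ge1+v$, we have $\alpha,\beta\ge1$. Put $c_0=\sqrt{\ell_T}+16$ and
\[
\psi(s)=\big(\sqrt{\ell(T,s)}+16\big)^2,\qquad\text{where }\ \ell(T,s)=\ell_T+6\log s .
\]
On $[1,\infty)$ the function $\psi$ is concave and at least $c_0^2$.

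Suppose that $d:=L-\alpha\psi(L)>0$, and write $\ell=\ell(T,L)$ and $\hat\sigma=\sigma_2(\hat F_{i,L})$. Then $4\le L<\tau$, $\ell\le L$ and $d\le L-2-\alpha\ell$. By \eqref{eq:iff},
\[
\Big(\Delta_i-\frac SL-\frac{8\hat\sigma}{\sqrt L}\Big)\sqrt d\le\sqrt{\beta\ell}\;\hat\sigma\Big(1+\frac8{\sqrt L}\Big).
\]
Multiply by $\sqrt L$, and use $d\le L$, $\ell\le L$ and $L\hat\sigma^2\le V$. This gives
\[
\Delta_i\sqrt{Ld}\le S+8\sqrt V+\sqrt\beta\,(\sqrt\ell+8)\sqrt V\le\sqrt{\beta\psi(L)}\,\Big(\sqrt V+\frac S{c_0}\Big).
\]
After squaring we obtain
\[
\frac{L^2}{\psi(L)}\le\alpha L+\frac\beta{\Delta_i^2}\Big(\sqrt V+\frac S{c_0}\Big)^2 ,
\]
which holds trivially when $d\le0$ as well.

Let $n=\E[L]\in[3,T]$. The Cauchy--Schwarz and Jensen inequalities give $n^2\le\psi(n)\,\E[L^2/\psi(L)]$. By Minkowski's inequality and \eqref{eq:tauL},
\[
\E\big[(\sqrt V+S/c_0)^2\big]\le(1+2/c_0)^2\sigma^2(n+2).
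\]
A continuous concave function is the infimum of its affine majorants. Hence $n^2\le A(n+2)$ with $A=g_i\,\psi(n)(1+2/c_0)^2$, and so $n\le A+2$.

Since $n\le T$, we have $\ell(T,n)\le7\ell_T$ and $\sqrt{\psi(n)}\le3c_0$. Therefore
\[
n\le g_i\big(\sqrt{\ell(T,n)}+22\big)^2+2 .
\]
Using $\ell(T,n)\le7\ell_T$ and $g_i,\ell_T\ge1$ here, we first get $n\le625\,g_i\ell_T$. Substituting this back, and using $6\log625<49$ and \eqref{eq:tauL}, proves the theorem. \hfill$\square$

\section{Proof of Theorem~\ref{thm:pq}}

We verify Theorem~\ref{thm:main}(b). Let $G\in\mathcal H(p,q,C)$, $F\in\mathcal L_r$ and $\Delta=\theta(G)-\theta(F)>0$. We may assume that $D=\KL(F,G)$ is finite, so $G$ is not a point mass. Put $f=dF/dG$ and $Y=X-\theta(G)$. Taylor's formula for $f\log f-f+1$ gives
\begin{equation}\label{eq:taylor}
D=\int_0^1(1-t)\,\E_G\Big[\frac{(1-f)^2}{1-t+tf}\Big]dt\ \ge\ \frac12\,\E_G\Big[\frac{(1-f)^2}{\max\{1,f\}}\Big].
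\end{equation}
We draw two consequences.

First, suppose that both variances are finite. Let $\mu_t$ and $V_t$ be the mean and variance of $(1-t)G+tF$. Applying the Cauchy--Schwarz inequality with weight $1-t+tf$ to $\Delta=\E_G[(X-\mu_t)(1-f)]$ yields the inequality of \cite{NS}:
\begin{equation}\label{eq:NS}
D\ge\int_0^1\frac{(1-t)\Delta^2}{V_t}\,dt,\qquad V_t=(1-t)\sigma_2(G)^2+t\,\sigma_2(F)^2+t(1-t)\Delta^2 .
\end{equation}

Second, suppose that $\rho<\nu\le2\rho$ and $\sigma_\nu(G)\le N^{1/\rho-1/\nu}\sigma_\rho(G)$, and put $\xi=1-\rho/\nu\le1/2$. By \eqref{eq:taylor}, $\E_G[(1-f)_+^{1/\xi}]\le2D$. H\"older's inequality then gives $\E_G[|Y|^\rho(1-f)_+]\le\sigma_\nu(G)^\rho(2D)^\xi$, so
\begin{equation}\label{eq:scale}
\E_F|Y|^\rho\ge\sigma_\rho(G)^\rho\big(1-(2ND)^\xi\big).
\end{equation}

\emph{Part (i).} Let $N=C^{\bar q/(p-\bar q)}$, so that $\sigma_p(G)\le N^{1/\bar q-1/p}\sigma_{\bar q}(G)$. Take $\rho=2$ and $\nu=\min\{p,4\}$. The function $t\mapsto\log\sigma_{1/t}(G)$ is convex. Its chord slope on $[1/\nu,1/2]$ is therefore at least its chord slope on $[1/p,1/\bar q]$, which is at least $-\log N$. Thus \eqref{eq:scale} applies, with $1/\xi=\max\{2,p/(p-2)\}$.

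Fix $\eta\in(0,1/2]$. If $(2ND)^\xi\ge\eta$, then $1/D\le2N\eta^{-1/\xi}$. Otherwise \eqref{eq:scale} gives $\sigma_2(G)^2\le(\sigma_2(F)^2+\Delta^2)/(1-\eta)$, and \eqref{eq:NS} gives
\[
\frac1D\le\frac{2(v+1)}{1-\eta}+\frac12\le\frac{2v}{1-\eta}+\frac92 .
\]
Since $2N\eta^{-1/\xi}\ge8$, in both cases $1/D\le2v/(1-\eta)+2N\eta^{-1/\xi}$.

\emph{Part (ii).} Take $\rho=q$, $\nu=p<2q$ and $N=C^{q/(p-q)}$. If $(2ND)^\xi\ge1/2$, then $1/D$ is at most the first term of the profile. Otherwise put $y=(\E_F|Y|^p)^{1/p}\le\sigma_p(F)+\Delta$. By \eqref{eq:scale}, $\sigma_q(G)\le2y$, so $\sigma_p(G)\le2C^{1/p}y$.

Let $w=\max\{1,f\}\le1+f$ and $p'=p/(p-1)\ge2$. Since $|1-f|\le w$, H\"older's inequality and \eqref{eq:taylor} give
\[
\Delta=\E_G[Y(1-f)]\le\big(\E_G[|Y|^pw]\big)^{1/p}\Big(\E_G\Big[\frac{|1-f|^{p'}}{w^{p'-1}}\Big]\Big)^{1/p'}\le(\sigma_p(G)+y)(2D)^{1/p'} .
\]
Hence $\Delta\le3C^{1/p}(\sigma_p(F)+\Delta)(2D)^{1/p'}$, and $1/D$ is at most the second term of the profile. \hfill$\square$

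\section{Proof of Theorem~\ref{thm:exact}}

As $a$ increases on $[0,\varepsilon)$, the ratio $a(1-a)/(\varepsilon-a)^2$ increases from $0$ to $\infty$ and $\kl(a,\varepsilon)$ decreases. So $g_\varepsilon$ is continuous and increasing, and it defines a profile.

\medskip
\emph{Step 1: a moment inequality.} We show that if $X$ has a distribution in $\mathcal H(p,2,C)$ with positive mean and positive variance, then
\begin{equation}\label{eq:fourth}
\varepsilon\,\E[X^4]\le\big(\E[X^2]\big)^2 .
\end{equation}
After rescaling, $X=Y+c$, where $c>0$, $\E[Y]=0$, $\E[Y^2]=1$ and $\E|Y|^p\le C$. Let $Y^*$ be a standardized $\Ber(\varepsilon)$ variable, with values $y_-<0<y_+$. By \eqref{eq:eps}, $\E|Y^*|^p=C$. We first prove that
\begin{equation}\label{eq:cheb}
\E|Y+c|^p\le\E|Y^*+c|^p ,
\end{equation}
using the interpolation method of Chebyshev systems \cite{KS}. If $\varepsilon=1/2$, then $C=1$, so $|Y|=1$ and $Y$ has the law of $Y^*$. Assume therefore that $\varepsilon<1/2$, so that $y_++y_->0$. For a $C^3$ function $H$, integration by parts gives
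\begin{align*}
J(H)&:=\int_{y_-}^{y_+}(y-y_-)(y_+-y)H'''(y)\,dy\\
&\phantom{:}=(y_+-y_-)\big(H'(y_+)+H'(y_-)\big)-2\big(H(y_+)-H(y_-)\big).
\end{align*}
Let $\phi(y)=|y|^p$ and $\phi_c(y)=|y+c|^p$. The function $\phi'''$ is odd and strictly increasing, and the weight in $J$ is symmetric about a positive point. Hence $0<J(\phi)<J(\phi_c)$, and $\lambda:=J(\phi_c)/J(\phi)>1$.

Choose a polynomial $P$ of degree at most two such that $H=\lambda\phi-\phi_c+P$ satisfies $H(y_-)=H(y_+)=H'(y_-)=0$. Since $J(H)=0$, also $H'(y_+)=0$. The equation $H'''(y)=0$ is equivalent to $\lambda^{1/(p-3)}y=y+c$, which has exactly one solution. By Rolle's theorem, $H$ has no zero other than $y_\pm$, and $H''(y_\pm)\ne0$. So $H$ does not change sign. As $H(y)\to+\infty$ for $|y|\to\infty$, we have $H\ge0$. Consequently
\[
\E[\phi_c(Y)]\le\lambda\,\E[\phi(Y)]+\E[P(Y)]\le\lambda\,\E[\phi(Y^*)]+\E[P(Y^*)]=\E[\phi_c(Y^*)],
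\]
which is \eqref{eq:cheb}.

Now put $b=\E[X^2]=\E[(Y^*+c)^2]$. Both values of $Y^*$ have probability at least $\varepsilon$, so $(Y^*+c)^2\le b/\varepsilon$. By \eqref{eq:cheb}, $\E|X|^p\le b\,(b/\varepsilon)^{p/2-1}$. Since $p\ge4$, Jensen's inequality under the probability weight $X^2/b$ gives
\[
\E[X^4]/b\le\big(\E|X|^p/b\big)^{2/(p-2)}\le b/\varepsilon .
\]
This proves \eqref{eq:fourth}.

\medskip
\emph{Step 2: attainability.} Let $G\in\mathcal H(p,2,C)$ and $F\in\mathcal L_2$ satisfy $\Delta=\theta(G)-\theta(F)>0$ and $\KL(F,G)<\infty$. Let $a$ correspond to $v=\sigma_2(F)^2/\Delta^2$ as in \eqref{eq:g}. Apply to both distributions the increasing affine map that makes $\theta(F)=a$ and $\theta(G)=\varepsilon$. Then $\sigma_2(F)^2=a(1-a)$, that is, $\E_F[X^2]=a$. Put $b=\E_G[X^2]$. We must show that $\KL(F,G)\ge\kl(a,\varepsilon)$.

Suppose first that $b\le\varepsilon$. The mixture $(1-t)G+tF$ has mean $\mu_t=(1-t)\varepsilon+ta$ and second moment at most $\mu_t$. By \eqref{eq:NS} and Taylor's formula for $\kl(\cdot,\varepsilon)$,
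\begin{equation}\label{eq:klint}
\KL(F,G)\ge\int_0^1\frac{(1-t)(\varepsilon-a)^2}{\mu_t(1-\mu_t)}\,dt=\kl(a,\varepsilon).
\end{equation}

Suppose next that $b>\varepsilon$, and put $Z=\varepsilon X^2/b\ge0$. Then $\E_F[Z]\le a$ and $\E_G[Z]=\varepsilon$, and $\E_G[Z^2]\le\varepsilon$ by \eqref{eq:fourth}. We use Bennett's quadratic majorant \cite{Ben}. For $u>0$, let $R$ be the quadratic that agrees with $e^{-uz}$ at $z=0$ and is tangent to it at $z=1$. The function $e^{-uz}$ has a positive second derivative and a negative third derivative. Hence $R$ has a positive leading coefficient, and $e^{-uz}\le R(z)$ for $z\ge0$. Comparing with $\Ber(\varepsilon)$, whose first two moments equal $\varepsilon$, we get $\E_G[e^{-uZ}]\le1-\varepsilon+\varepsilon e^{-u}$. The variational formula for relative entropy now gives
\[
\KL(F,G)\ge\sup_{u>0}\big\{-ua-\log(1-\varepsilon+\varepsilon e^{-u})\big\}=\kl(a,\varepsilon).
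\]

\emph{Step 3: minimality.} The pair $F=\Ber(a)$, $G=\Ber(\varepsilon)$ has $\KL(F,G)=1/g_\varepsilon(v)$. The increasing affine images of these pairs realize every triple $(\theta(F),\sigma_2(F),\theta(G))$ with $\theta(F)<\theta(G)$. By Theorem~\ref{thm:main}(b), no attainable profile is below $g_\varepsilon(v)$ at any point.

\medskip
\emph{Step 4: the shape of $g_\varepsilon$.} Put $z=\varepsilon(1-\varepsilon)/(\varepsilon-a)^2$. Expanding $a(1-a)$ about $\varepsilon$ gives $z=v+1+\gamma\sqrt z$, so
\[
\sqrt z=\frac\gamma2+\sqrt{v+1+\frac{\gamma^2}4}\le\gamma+\sqrt{v+1},
\]
and $z$ is concave in $v$. The equality in \eqref{eq:klint} can be written as
\[
\frac2{g_\varepsilon(v)}=\int_0^1\frac{2(1-t)}{(1-t)z+tv+t(1-t)}\,dt .
\]
Thus $g_\varepsilon/2$ is a weighted harmonic mean of positive concave functions of $v$, and is therefore concave. Each of these functions is at least $v$. So $g_\varepsilon(v)-2v$ is concave and nonnegative on $[0,\infty)$, and hence nondecreasing. As $g_\varepsilon(0)\ge1/\log2>1$, the lower bound in \eqref{eq:gbounds} follows. Bounding the harmonic mean by the arithmetic mean gives
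\[
g_\varepsilon(v)\le\tfrac43z+\tfrac23v+\tfrac13=2v+\tfrac43\gamma\sqrt z+\tfrac53 ,
\]
which implies the upper bound. \hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}

Point masses belong to $\mathcal H(p,q,C)$. By \eqref{eq:BK}, $c(F,\Delta)\ge1/\KL(F,G)$ for every $G$ in the class with $\theta(G)>\theta(F)+\Delta$.

\emph{Parts (i) and (iii).} Let $F=\Ber(\mu)$, with $\mu=1/2$ in (i) and $\mu=\varepsilon<1/2$ in (iii). The class contains $\Ber(\mu+y)$ for all small $y>0$. This follows from continuity in (i), and from the monotonicity of \eqref{eq:eps} in (iii). Letting $y\downarrow\Delta$ gives $c(F,\Delta)\ge1/\kl(\mu,\mu+\Delta)$ for small $\Delta$. With $\sigma^2=\mu(1-\mu)$,
\[
\kl(\mu,\mu+\Delta)=\frac{\Delta^2}{2\sigma^2}-\frac{(1-2\mu)\Delta^3}{3\sigma^4}+O(\Delta^4).
\]
This proves (i). In (iii) it gives $c(F,\Delta)\ge2v+\frac43\gamma\sqrt v-O(1)$, and the claim for small $\Delta$ follows from \eqref{eq:gbounds}. For $\Delta$ bounded away from zero, $g_\varepsilon(v)$ is bounded and there is nothing to prove.

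\emph{Part (ii).} For $0<h\le1/2$ let $z=2\Delta/h$ and $G=(1-h)F+h\delta_z$. Then $\theta(G)=2\Delta$ and $\KL(F,G)\le-\log(1-h)\le2h$. We have
\[
\sigma_p(G)^p\le2^p\,\E_G|X|^p\le4(1+hz^p),\qquad \sigma_q(G)\ge\tfrac12\max\{1,\;h^{1/q}z\}.
\]
The second bound comes from considering the two components of $G$ separately. Hence the moment ratio of $G$ is at most $16+16\min\{hz^p,h^{1-p/q}\}$. This is at most $C$ if we choose
\[
\frac1h=\max\Big\{\Big(\frac C{32}\Big)^{q/(p-q)},\ \Big(\frac C{32(2\Delta)^p}\Big)^{1/(p-1)}\Big\},
\]
and $h\le1/2$ because $C\ge64$ and $q/(p-q)>1$. Thus $c(F,\Delta)\ge1/(2h)$. Since $\sigma_p(F)=1$ and $C^{1/(p-1)}\le C^{q/(p-q)}$, the profile of Theorem~\ref{thm:pq}(ii) is at most $1/h$ times a constant depending only on $p$ and $q$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:mean}}

After translating the rewards and the first argument of $I$, we may take $x=0$. On $(\delta_{-1},\delta_0)$ the run is deterministic. For some $A>0$ and all $T\ge2$, it pulls arm~1 at most $n_T=\lceil A\log T\rceil$ times by round $T$.

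On $(G,\delta_0)$, let $\mathcal E$ be the event that $\overline X_{1,s}\le-1$ for all $s\le n_T$. On $\mathcal E$, the count of arm~1 never exceeds its count in the deterministic run, up to round $T$. Indeed, whenever the two counts agree, arm~2 has the same index in both runs, and the index of arm~1 is no larger in the random run. Therefore
\[
\mathcal R(T)\ge\theta(G)\,(T-n_T)\,\Prob(\mathcal E).
\]
Put $b=1+2\,\E_G|X|$. The event $\mathcal E$ occurs if $X_{1,1}\le-bn_T$ and $\sum_{j=2}^{n_T}|X_{1,j}|\le(b-1)n_T$. By independence and Markov's inequality, $\Prob(\mathcal E)\ge\frac12\Prob(X_{1,1}\le-bn_T)$.

Since $\E_G[e^{-\lambda X}]=\infty$ for all $\lambda>0$, we have $\Prob(X_{1,1}\le-bn)=e^{-o(n)}$ along a sequence of integers $n\to\infty$. Every large integer equals $n_T$ for some $T$. So $\mathcal R(T)\ge T^{1-o(1)}$ along a sequence of horizons, while always $\mathcal R(T)\le\theta(G)T$. \hfill$\square$

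\end{document}
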